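\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\prob}{\mathrm{Prob}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\eps}{\varepsilon}
\newcommand{\eproof}{\hfill$\Box$\medskip}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Linear encoders for the fork network and\\ a K\"orner--Marton theorem for individual strings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Shannon's theory the optimal rates of the fork network are attained by linear codes. We prove that the same holds for Kolmogorov complexity, with logarithmic precision and for any fixed number of sources. Each sender multiplies its $n$-bit string by a binary matrix, which is selected by $O(\log n)$ bits of advice from a list computable in polynomial time. In particular, the code in Muchnik's theorem can be made linear, and this gives an algorithmic version of the K\"orner--Marton theorem on transmitting the sum of two sources.
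\end{abstract}

\section{Introduction: the K\"orner--Marton coding scheme}

Several coding theorems of Shannon's theory remain true for individual strings if entropy is replaced by Kolmogorov complexity and every party is allowed a logarithmic number of advice bits. The classical theorems, however, provide more than the optimal rates: their encoders can be chosen \emph{linear} \cite{Wy74,Cs82}. In this paper we ask whether linearity also carries over to individual strings, with the same logarithmic precision. We show that for the fork network it does.

We identify $n$-bit strings with vectors in $\F^n$, so $+$ is the bitwise XOR, and we assume $n\ge2$. The letter $K$ stands for prefix complexity, see \cite{SUV17}. The theorems are equally valid for plain complexity.

Let us recall the best known reason to want a linear encoder.

\begin{theorem}[\cite{KM79}]\label{th-km}
Let $(\alpha^i,\beta^i)$, $i=1,2,\ldots$, be independent copies of a pair of random bits $(\alpha,\beta)$, and let $\bar\alpha=(\alpha^1,\ldots,\alpha^n)$, $\bar\beta=(\beta^1,\ldots,\beta^n)$. For every $\eps>0$ there are binary matrices $L_n$ with $nH(\alpha+\beta)+o(n)$ rows and mappings $g_n$ such that
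$$\prob[\,g_n(L_n\bar\alpha+L_n\bar\beta)=\bar\alpha+\bar\beta\,]>1-\eps .$$
\end{theorem}

Here two senders hold $\bar\alpha$ and $\bar\beta$, and the receiver needs only the sum. Nobody sees the sum, and yet the receiver obtains its compressed form by adding up the two messages. This can be much cheaper than transmitting both sources.

For individual strings, the basic compression tool is the theorem of An.~Muchnik.

\begin{theorem}[\cite{Mu02}]\label{th-mu}
For all $n$-bit strings $a,b$ there is a string $a'$ of length at most $K(a|b)$ such that $K(a'|a)=O(\log n)$ and $K(a|a',b)=O(\log n)$.
\end{theorem}

Muchnik's code $a'$ is a neighbor of $a$ in an expander graph. The codes of two strings need not say anything about the code of their sum, so Theorem~\ref{th-mu} does not give a counterpart of Theorem~\ref{th-km}. A random matrix does not help either, since its description is longer than the string to be sent. The simplest case of our main result provides a matrix with a short description.

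\begin{theorem}\label{th-lin}
There is a constant $C$ such that for every $n$-bit string $a$ and every string $b$ there exists a binary matrix $L$ with $n$ columns for which
\begin{enumerate}
\item $K(L)\le C\log n$,
\item $K(a|La,b)\le C\log n$,
\item $L$ has at most $K(a|b)$ rows.
\end{enumerate}
In particular, if $a=a_1+\ldots+a_k$, then $a$ can be found from $b$, the messages $La_1,\ldots,La_k$, and $O(\log n)$ bits of advice.
\end{theorem}

\begin{example}
Take any $n$-bit string $a$, an $n$-bit string $a_1$ with $K(a_1|a)\ge n$, and $a_2=a_1+a$. By Theorem~\ref{th-lin}, the holders of $a_1$ and $a_2$ can communicate $a$ by sending at most $K(a)$ bits each. Up to $O(\log n)$ we have $K(a|a_1)=K(a|a_2)=K(a)$. So neither message can be shortened, even by nonlinear encoders, as long as each message is simple given its source. Communicating both $a_1$ and $a_2$ would take $n+K(a)-O(\log n)$ bits.
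\end{example}

\section{Fork networks with linear encoders}

In the fork network, $k$ senders hold strings $a_1,\ldots,a_k$, sender $j$ transmits $r_j$ bits, and the receiver has to restore all the strings.

\smallskip
\emph{Notation:} For $W\subseteq\{1,\ldots,k\}$ we write $a_W$ for the tuple $(a_j)_{j\in W}$ and $a_{\neg W}$ for the tuple of the remaining strings.
\smallskip

The achievable rates for i.i.d.\ sources were found by Slepian and Wolf \cite{SW73,Wo74}, and they are attained by linear codes \cite{Cs82}. The achievable rates for individual strings were found by Romashchenko.

\begin{theorem}[\cite{Ro16}]\label{th-ro}
Let $k$ be fixed and let $a_1,\ldots,a_k$ be $n$-bit strings. Strings $a'_j$ with $|a'_j|\le r_j$, $K(a'_j|a_j)=O(\log n)$ and $K(a_1,\ldots,a_k|a'_1,\ldots,a'_k)=O(\log n)$ exist if and only if the inequalities
$\sum_{j\in W}r_j\ge K(a_W|a_{\neg W})$
hold with precision $O(\log n)$ for all nonempty $W$.
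\end{theorem}

We study a stronger property, in which the receiver may also know a string $b$ of arbitrary length.
\begin{equation}\tag{$*$}
\parbox{0.85\textwidth}{\it For $n$-bit strings $a_1,\ldots,a_k$, a string $b$, and integers $0\le r_j\le n$ there exist binary $r_j\times n$ matrices $L_j$ such that\\[2pt]
\hspace*{1em}\textup{(1)} $K(L_j)\le C_0\log n$ for $j=1,\ldots,k$,\\
\hspace*{1em}\textup{(2)} $K(a_1,\ldots,a_k\,|\,L_1a_1,\ldots,L_ka_k,b)\le C_0\log n$.}
\end{equation}
Our matrices will be simple for the following concrete reason.

\begin{definition}
An \emph{explicit family} $\mathcal L$ is an algorithm that, given $n$ and $r\le n$, prints in time $n^{O(1)}$ a list $\mathcal L(n,r)$ of binary $r\times n$ matrices.
\end{definition}
Such a list has polynomial size, so each of its members has complexity $O(\log n)$.

\begin{theorem}[main result]\label{th-main}
\rule{0pt}{10pt}

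\noindent\textup{[Necessity]} For all $k$ and $C_0$ there is a $C_1$ such that $(*)$ implies
$$\sum_{j\in W}r_j\ge K(a_W|a_{\neg W},b)-C_1\log n\quad\mbox{for all nonempty }W.$$

\noindent\textup{[Sufficiency]} For all $k$ and $C_2$ there is a $C_0$ such that $(*)$ holds whenever
$$\sum_{j\in W}r_j\ge K(a_W|a_{\neg W},b)-C_2\log n\quad\mbox{for all nonempty }W.$$
Moreover, one can take $L_j\in\mathcal L(n,r_j)$, where $\mathcal L$ is an explicit family that depends only on $k$.
\end{theorem}

For $k=1$ and $r_1=\min\{n,K(a|b)\}$ we get Theorem~\ref{th-lin}. As with the advice in Theorems~\ref{th-mu} and~\ref{th-ro}, the position of $L_j$ in the list may depend on all the strings. We claim no time bound for decoding.

Efficient \emph{nonlinear} encoders have been studied extensively. For one source, polynomial time and logarithmic advice suffice \cite{BMVZ18,Te14}. Zimand \cite{Zi17} and Bauwens and Zimand \cite{BZ23} replaced the advice in the fork network by private random bits; their overhead is polylogarithmic for polynomial time encoders and logarithmic for unrestricted ones.

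The published \emph{linear} constructions that we know do not reach logarithmic precision. Trevisan's extractor \cite{Tr01} is linear for each seed, but its version that extracts all the entropy uses a seed of length $O(\log^3n)$ \cite{RRV02}; see \cite{MRS11} for a variant of Muchnik's theorem with this precision. Cheraghchi's linear version \cite{Ch10} of the condenser from \cite{GUV09} has a logarithmic seed, but its output is too long by a constant factor. (In these constructions most seeds are good, which is more than we need or prove.) Related results deal with subspaces in place of arbitrary sets, see \cite{CDG26}, or with a fixed dimension over very large prime fields \cite{HS26}. Muchnik's own argument also breaks down for linear maps. It takes a union bound over doubly exponentially many sets, and a polynomial list of matrices contains only polynomially many random bits.

Romashchenko derives Theorem~\ref{th-ro} from a theorem of Muchnik on fingerprints that are as complex as possible with respect to several conditions at once. Most of our work goes into a linear version of that statement.

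\begin{theorem}\label{th-fp}
For every integer $q>0$ there are an explicit family $\mathcal L_q$ and a constant $C$ with the following property. For all $0\le r\le n$, all $n$-bit strings $x_1,\ldots,x_q$ and all strings $z_1,\ldots,z_q$, some $L\in\mathcal L_q(n,r)$ satisfies
$$K(Lx_j|z_j)\ge\min\{K(x_j|z_j),r\}-C\log n\quad\mbox{for }j=1,\ldots,q.$$
\end{theorem}

\noindent\textbf{Remark 1:} Since $K(L)=O(\log n)$, the chain rule gives
$$K(x_j|Lx_j,z_j)\le\max\{0,K(x_j|z_j)-r\}+O(\log n).$$

\noindent\textbf{Remark 2:} The theorem has a purely combinatorial consequence. \emph{For every set $S\subseteq\F^n$ some $L\in\mathcal L_1(n,r)$ satisfies}
$$|L(S)|\ge\min\{|S|,2^r\}/n^{O(1)}.$$
Indeed, let $z$ be the list of elements of a nonempty $S$, take $x\in S$ with $K(x|z)\ge\log|S|$, and note that $K(Lx|z)\le\log|L(S)|+O(\log n)$. We have not found in the literature even a nonconstructive proof that a polynomial list of matrices with this property exists.

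\smallskip
\noindent\textbf{Remark 3:} The logarithmic terms in Theorem~\ref{th-lin} are necessary, even if $n$ is given for free and $L$ has $r=\lfloor n/2\rfloor$ rows while $K(a|b)=o(n)$. Let $n$ be large and $s=\lfloor\frac12\log n\rfloor$. At most $2^s$ matrices of size $r\times n$ have $K(L|n)\le s$. Pick $2s+1$ independent vectors in the kernel of each of them, let $S$ be the span of all these vectors, and let $b$ be a basis of $S$. Then $K(a|b)=O(\sqrt n\log n)$ for all $a\in S$. Each of the matrices takes at most $|S|/2^{2s+1}$ values on $S$. Hence for at least half of the strings $a\in S$ none of them gives $K(a|La,b)\le s$.

\section{Proof of Theorem~\ref{th-main}}

In this section we assume Theorem~\ref{th-fp}. The argument is a rearrangement of the one in \cite{Ro16}, from which we also borrow the notation $F\le_nG$ for $F\le G+O(\log n)$.

\smallskip
\textbf{Proof of necessity:} Given $a_{\neg W}$ and the matrices, we can compute the messages of all senders outside $W$. The other messages contain $\sum_{j\in W}r_j$ bits. So $(*)$ gives $K(a_W|a_{\neg W},b)\le_n\sum_{j\in W}r_j$.

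\smallskip
\textbf{Proof of sufficiency:} Let $q=2^{k-1}$. We choose $L_1,\ldots,L_k$ one after another and write $a'_j=L_ja_j$. When the turn of $j$ comes, the $q$ conditions
$$z_{j,W}=\langle\,b,\ a_{\neg W},\ (a'_i)_{i\in W,\,i<j}\,\rangle,\qquad W\ni j,$$
are already defined. Theorem~\ref{th-fp}, applied to the pairs $(a_j,z_{j,W})$, provides $L_j\in\mathcal L_q(n,r_j)$.

We claim that every nonempty $W$ contains an index $j$ with
\begin{equation}\label{peel}
K(a_j|z_{j,W})\le_nr_j .
\end{equation}
If $K(a_i|z_{i,W})\le r_i$ for some $i\in W$, there is nothing to prove. Otherwise the choice of $L_i$ gives $r_i\le_nK(a'_i|z_{i,W})$ for all $i\in W$. Take $j=\max W$ and $V=W\setminus\{j\}$. By the chain rule,
$$\sum_{i\in V}r_i+K(a_j|z_{j,W})\le_nK(a'_V,a_j|a_{\neg W},b)\le_nK(a_W|a_{\neg W},b)\le_n\sum_{i\in W}r_i,$$
and (\ref{peel}) follows.

By (\ref{peel}) and Remark~1, the string $a_j$ has logarithmic complexity given $b$, $a_{\neg W}$ and all the messages. The receiver starts with $W=\{1,\ldots,k\}$, restores such an $a_j$, removes $j$ from $W$, and repeats. After $k$ rounds and $O(\log n)$ bits of advice all the sources are known. \eproof

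\section{Proof of Theorem~\ref{th-fp}}

We construct an invertible linear map that moves the information in a string to its first $r$ positions. The map is a product of $O(\log n)$ steps, and each step is specified by a \emph{constant} number of bits. First we shift a small share of the information from one half of a block to the other half. Then we repeat this operation to sort a block approximately. Finally we sort blocks of all scales in parallel.

Each step may lose only $O(1)$ bits of precision. For this reason we use the exact chain rule of Levin and G\'acs (see \cite{SUV17}):
\begin{equation}\label{chain}
K(v,v'|Z)=K(v|Z)+K(v'\,|\,v,K(v|Z),Z)+O(1).
\end{equation}
The prefix of $y$ of length $i$ is denoted by $y[1..i]$.

\subsection{Splitting a block unevenly}

We rely on three known results. All constants in them are absolute.
\begin{itemize}
\item \emph{Dimension expanders} (\cite{BY13}, via the reduction of \cite{DS11}). There are constants $d$ and $\alpha>0$ and an algorithm that, given $m$, computes in time $m^{O(1)}$ binary $m\times m$ matrices $T_1,\ldots,T_d$ such that
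$\dim(H+T_1H+\ldots+T_dH)\ge(1+\alpha)\dim H$
for every subspace $H\subseteq\F^m$ of dimension at most $m/2$.
\item \emph{The Balog--Szemer\'edi--Gowers theorem} (\cite[Theorem~2.29]{TV06}, combined with Ruzsa's triangle inequality). Let $A,B\subseteq\F^m$, $G\subseteq A\times B$ and $Q\ge2$. Suppose that $A$, $B$ and $\{v_1+v_2:(v_1,v_2)\in G\}$ have at most $N$ elements each, and $|G|\ge N^2/Q$. Then some $A'\subseteq A$ has $|A'|\ge N/Q^{O(1)}$ and $|A'+A'|\le Q^{O(1)}|A'|$.
\item \emph{The polynomial Freiman--Ruzsa theorem} \cite{GGMT25}. A nonempty set $A\subseteq\F^m$ with $|A+A|\le Q|A|$ is covered by at most $2Q^{12}$ cosets of a subspace of size at most $|A|$.
\end{itemize}
The idea of combining these tools is due to Li and Zhong \cite{LZ24}, who used them to raise the entropy rate of a source of rate at most $1/2$ by one of a constant number of linear maps. Lemmas~\ref{l-set} and~\ref{l-split} are a variant of their condenser. We give a full proof, since we also need a gain for sources of almost full rate, proportional to their deficiency.

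Let $\mathcal T$ consist of the zero matrix, the matrices $T_i$, and their transposes. With each $T\in\mathcal T$ we associate a triple of maps $\F^m\times\F^m\to\F^m$, which send $(v_1,v_2)$ to
$$v_2,\qquad v_1+Tv_2,\qquad v_1+Tv_2+v_2 .$$
The values of any two maps of a triple determine $(v_1,v_2)$. Let $\Pi$ be the list of all these $3(2d+1)$ maps, indexed in the same way for all $m$.

\begin{lemma}\label{l-set}
There is a rational constant $\gamma>0$ such that if $0\le t\le m$ and a nonempty $S\subseteq\F^m\times\F^m$ satisfies $|\pi(S)|\le2^t$ for all $\pi\in\Pi$, then
$$\log|S|\le2t-\gamma\min\{t,m-t\}+O(1).$$
\end{lemma}
\textbf{Proof:} Let $N=2^t$. Each of $v_1$, $v_2$, $v_1+v_2$ takes at most $N$ values on $S$. So $|S|=2N^2/Q$ with $Q\ge2$, and we have to show that $\min\{t,m-t\}=O(\log Q)$.

Let $A$ be the set of those $v_1$ that occur as the first component in at least $N/Q$ pairs of $S$. At least $N^2/Q$ pairs of $S$ have $v_1\in A$. We apply the Balog--Szemer\'edi--Gowers theorem to these pairs, and then the Freiman--Ruzsa theorem to the resulting set $A'$. We get a subspace $H$ with $|H|\le N$ and a coset of $H$ that contains at least $N/Q^{O(1)}$ points of $A$. Let $S'$ consist of the pairs of $S$ with $v_1$ in this coset. By the definition of $A$ we have $|S'|\ge N^2/R$, where $R=Q^{O(1)}$.

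Divide $S'$ into parts $S_i$ according to the coset of $H$ that contains $v_2$. Let $v_2$ take $n_i$ values on $S_i$, and let $v_1+v_2$ take $n'_i$ values there. Then $|S_i|\le n_in'_i$. Different parts have their sums in different cosets, so $\sum n_i\le N$ and $\sum n'_i\le N$. The Cauchy--Schwarz inequality gives $\sum\sqrt{|S_i|}\le N$. Hence the largest part $S''$ satisfies $|S'|\le N\sqrt{|S''|}$, that is,
$$|S''|\ge N^2/R^2 .$$
The set $S''$ lies in a product of two cosets of $H$. In particular, $t-\log R\le\dim H\le t$.

Put $\rho(T,H)=\dim(H+TH)-\dim H$. On a product of two cosets of $H$, every nonempty fiber of the map $v_1+Tv_2$ has $|H|2^{-\rho(T,H)}$ elements. For $T\in\mathcal T$ this map takes at most $N$ values on $S''$. Therefore $|S''|\le N^22^{-\rho(T,H)}$, and
$$\rho(T,H)\le2\log R\quad\mbox{for all }T\in\mathcal T .$$
On the other hand, $\rho(T,H)$ is the rank of the bilinear form $(u,v)\mapsto v^\top Tu$ on $H\times H^\perp$, so $\rho(T^\top,H)=\rho(T,H^\perp)$. Applying the expansion property to the smaller of $H$ and $H^\perp$, we find $T\in\mathcal T$ with
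$$\rho(T,H)\ge\frac\alpha d\min\{\dim H,\,m-\dim H\}\ge\frac\alpha d\bigl(\min\{t,m-t\}-\log R\bigr).$$
Thus $\min\{t,m-t\}=O(\log R)=O(\log Q)$. \eproof

\begin{lemma}\label{l-split}
There is a constant $c\in(0,1)$ with the following property. Let $x\in\F^{2m}$, let $z$ be a string, and let $h=K(x|z,m)$. Then for a uniformly random $\pi\in\Pi$
$$\E\,K(\pi x|z,m)\ge h/2+c\min\{h,2m-h\}-O(1).$$
\end{lemma}
\textbf{Proof:} Let $t=\max_\pi K(\pi x|z,m)$ and $\kappa=t-h/2$. Call $K(\pi x|z,m)-h/2$ the excess of $\pi$. Any two maps of a triple determine $x$, so their excesses add up to at least $-O(1)$. It follows that $\kappa\ge-O(1)$, that every triple has total excess at least $-O(1)$, and that some triple has total excess at least $\kappa-O(1)$. So the average excess is at least $\kappa/|\Pi|-O(1)$. It remains to bound $\min\{h,2m-h\}$ by a constant multiple of $\kappa$, up to $O(1)$.

If $t\ge m$, then $2m-h\le2\kappa$. Otherwise let $\nu=\min\{t,m-t\}$ and
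$$S=\{x'\in\F^{2m}:\ K(\pi x'|z,m)\le t\mbox{ for all }\pi\in\Pi\}.$$
This set contains $x$, satisfies the hypothesis of Lemma~\ref{l-set}, and can be enumerated given $z,m,t$. Given $m$, the number $t$ has a self-delimiting description of length $2\log(\nu+1)+O(1)$. We append the index of $x$ in $S$, written with the number of bits provided by Lemma~\ref{l-set}, and obtain
$$h\le2t-\gamma\nu+2\log(\nu+1)+O(1)\le2t-\gamma\nu/2+O(1).$$
Hence $\nu\le4\kappa/\gamma+O(1)$, and
$\min\{h/2,\,m-h/2\}\le\nu+|\kappa|\le(4/\gamma+1)\kappa+O(1)$. \eproof

\subsection{Sorting a block approximately}

If a block of length $\ell$ and complexity $h$ were perfectly sorted, its prefix of length $i$ would have complexity $\min\{i,h\}$. The next lemma achieves this up to $\eps\ell$. When $i$ is far from $h$ the error is smaller, namely $\eps h$ for large $i$ and $\eps(\ell-h)$ for small $i$. This is an analogue of the $\eps$-halvers used in sorting networks \cite{AKS83}. Iterating an uneven split is also the idea behind Ar\i kan's polarization \cite{Ar09}.

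\begin{lemma}\label{l-sort}
For every $\eps\in(0,1)$ there are a finite set $\Sigma$ and, for each $\ell$, invertible binary $\ell\times\ell$ matrices $A_\sigma$ $(\sigma\in\Sigma)$, computable in time $\ell^{O(1)}$, with the following property. Let $x\in\F^\ell$, $0\le i\le\ell$, let $z$ be a string, and put
$$h=K(x|z,\ell,i),\qquad h_\sigma=K((A_\sigma x)[1..i]\,|\,z,\ell,i).$$
Then for at least a fraction $1-\eps$ of all $\sigma\in\Sigma$ both inequalities
\begin{align}
h_\sigma&\ge\min\{i-\eps\ell,\ h-\eps h\}-O(1),\label{sa}\\
h_\sigma&\ge\min\{i-\eps(\ell-h),\ h-\eps\ell\}-O(1)\label{sb}
\end{align}
hold. The set $\Sigma$ and the constants in $O(1)$ depend only on $\eps$.
\end{lemma}
\textbf{Proof:} Take $c$ from Lemma~\ref{l-split}, and positive integers $\Delta$ and $p$ with $2e^{-c\Delta}\le\eps^2/4$ and $p\ge2(\Delta+1)/\eps$. Consider the random walk on $\{0,\ldots,p\}$ that moves left with probability $\theta=1/(1+e^c)$, moves right with probability $1-\theta$, and stops at $0$ and at $p$. Started at $j$, it stops at $0$ with probability at most $(\theta/(1-\theta))^j=e^{-cj}$. So we can fix $t_0$ such that, for every $j$, the probability $\omega_j$ of \emph{not} reaching $p$ within $t_0-1$ moves is at most $2e^{-cj}$.

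For bounded $\ell$ the lemma is trivial. Setting aside the last $\ell\bmod p$ bits changes all the quantities by $O(1)$. So we assume that $\ell=pm$ with $m$ large, and we view a string as $p$ pieces of length $m$.

\smallskip
\emph{The construction.} Let $\Sigma=\Pi^{t_0}$ and $\sigma=(\pi_1,\ldots,\pi_{t_0})$. The map $A_\sigma$ works in $t_0$ rounds. An index $j$ is \emph{active} in round $t$ if $0<j<p$ and $j\equiv t\pmod2$. For every active $j$ we replace the pair $v$ formed by pieces $j$ and $j+1$ with $(\pi_tv,\pi'_tv)$, where $\pi'_t$ is the cyclic successor of $\pi_t$ in its triple. This operation is linear and invertible.

\smallskip
\emph{One round.} Let $\sigma$ be random and let $y_t$ be the image of $x$ after $t$ rounds. Put $Z=(z,\ell,i)$, $\eta=h/m$, and
$$g_t(j)=K(y_t[1..jm]\,|\,Z)/m .$$
We write $\delta$ for any quantity of order $O(1/m)$. Both $j$ and $\sigma$ take only $O(1)$ bits to describe. Hence the following holds up to $\delta$:
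\begin{equation}\label{basic}
\begin{gathered}
g_t(0)=0,\qquad g_t(p)=\eta,\qquad0\le g_t(j+1)-g_t(j)\le1,\\
g_t(j)=g_{t-1}(j)\ \mbox{ if $j$ is not active in round $t$.}
\end{gathered}
\end{equation}
Now fix $\pi_1,\ldots,\pi_{t-1}$ and let $j$ be active in round $t$. Put
$$\lambda=g_{t-1}(j+1)-g_{t-1}(j-1),\qquad\mu=\min\{\lambda,2-\lambda\},$$
$$\bar g=\tfrac12\bigl(g_{t-1}(j-1)+g_{t-1}(j+1)\bigr),\qquad\xi=g_t(j)-\bar g .$$
Apply (\ref{chain}) with $v=y_{t-1}[1..(j-1)m]$. Under the condition $(v,K(v|Z),Z)$, the pair of pieces $j,j+1$ of $y_{t-1}$ has complexity $m\lambda+O(1)$, and its image under $\pi_t$ has complexity $m(\lambda/2+\xi)+O(1)$. So Lemma~\ref{l-split} and (\ref{basic}) give, respectively,
\begin{equation}\label{gain}
\E\,\xi\ge c\mu-\delta,\qquad|\xi|\le\mu/2+\delta .
\end{equation}
Changing $\lambda$ and $\xi$ by $\delta$, we may assume that $0\le\lambda\le2$ and $|\xi|\le\mu/2$. Since $e^{-s}\le1-s+s^2$ for $|s|\le1$,
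$$\E\,e^{-c\xi}\le1-c^2\mu+c^2\mu^2/4+\delta\le e^{-c^2\mu/4}+\delta\le\frac{\cosh(c(1-\lambda)/2)}{\cosh(c/2)}+\delta .$$
The last inequality holds because $|1-\lambda|=1-\mu$ and the derivative of $\ln\cosh$ is at most $c/2$ on $[0,c/2]$. The last fraction equals $\theta e^{c\lambda/2}+(1-\theta)e^{-c\lambda/2}$. Multiplying by $e^{-c\bar g}$, we arrive at a linear recurrence:
\begin{equation}\label{rec}
\E\,e^{-cg_t(j)}\le\theta e^{-cg_{t-1}(j-1)}+(1-\theta)e^{-cg_{t-1}(j+1)}+\delta .
\end{equation}
(This exponential substitution is the one G\"artner \cite{Ga88} used for asymmetric exclusion processes.)

\smallskip
\emph{All rounds.} Write $g=g_{t_0}$. Every index $0<j<p$ is active in one of the last two rounds. The neighbors of an active index, other than $0$ and $p$, were active in the preceding round. So we can iterate (\ref{rec}) backwards in time, following our random walk for $t_0-1$ moves. Paths that reach $p$ contribute $e^{-c\eta}+\delta$, and all other paths contribute at most $1+\delta$. Thus
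$$\E\,e^{-cg(j)}\le(1-\omega_j)e^{-c\eta}+\omega_j+\delta .$$
We multiply by the bounded number $e^{c\eta}$ and use the inequalities $s\le e^s-1\le se^s$. This gives
$$\E\,(\eta-g(j))\le\omega_j(e^{c\eta}-1)/c+\delta\le2\eta\,e^{-c(j-\eta)}+\delta .$$
Let $j=\min\{p,\lceil\eta\rceil+\Delta\}$. Then $\E(\eta-g(j))\le\eps^2\eta/4+\delta$; for $j=p$ this follows from (\ref{basic}). Since $\eta-g(j)\ge-\delta$, Markov's inequality shows that with probability at least $1-\eps/2$
\begin{equation}\label{markov}
\eta-g(j)\le\eps\eta/2+\delta,\qquad\mbox{where }j\le\eta+\eps p/2 .
\end{equation}
Assume (\ref{markov}). If $i\ge jm$, then $h_\sigma\ge mg(j)-O(1)\ge h-\eps h-O(1)$. If $i<jm$, then $h_\sigma\ge mg(j)-(jm-i)-O(1)\ge i-\eps\ell-O(1)$. This proves (\ref{sa}).

\smallskip
\emph{The dual estimate.} To obtain (\ref{markov}) we used only (\ref{basic}), (\ref{gain}), and the alternation of active indices. These properties also hold for
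$$g^*_t(j)=j-\eta+g_t(p-j),\qquad\eta^*=p-\eta,$$
where $j$ counts as active when $p-j$ is. Indeed, this substitution replaces $\lambda$ by $2-\lambda$ and preserves $\mu$ and $\xi$. Note that $\eta^*-g^*_{t_0}(j)=j'-g(j')$ for $j'=p-j$. So for some $j'\ge\eta-\eps p/2$ we have, with probability at least $1-\eps/2$,
$$j'-g(j')\le\eps(p-\eta)/2+\delta .$$
In this event, $i\le j'm$ implies $h_\sigma\ge mg(j')-(j'm-i)-O(1)\ge i-\eps(\ell-h)-O(1)$, and $i>j'm$ implies $h_\sigma\ge mg(j')-O(1)\ge h-\eps\ell-O(1)$. This proves (\ref{sb}). \eproof

\subsection{Sorting at all scales with a common seed}

We cut the string into a central block around position $r$ and outer blocks whose lengths grow geometrically with the distance from $r$. The outer blocks carry the remaining errors towards the center, the central block removes them, and the whole pattern gradually shrinks. This plan is modelled on sorting and selection networks \cite{AKS83,Pi91}.

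There are $O(\log n)$ steps with $O(\log n)$ blocks in each, so we cannot afford a separate seed $\sigma$ for each block. All blocks of a step share one seed. It may fail for many of them, and a potential function will show that this is harmless.

\smallskip
\emph{The construction.} Apply Lemma~\ref{l-sort} with $\eps=1/(128q)$. The \emph{marks of width} $w$ are the integers $r\pm8^sw$, $s=0,1,2,\ldots$ Those lying strictly between $0$ and $n$ cut an $n$-bit string into blocks (a mark $i$ cuts after the $i$-th bit). Let $w_0$ be the least power of two with $w_0\ge n$, and let
$$w_{t+1}=2w_t\ \mbox{ for even }t,\qquad w_{t+1}=w_t/4\ \mbox{ for odd }t .$$
We stop at $t_*=2\log w_0$, when $w_{t_*}=1$. Step $t+1$ takes a seed $\sigma_{t+1}\in\Sigma$, cuts the string at the marks of width $w_t$, and applies to each block the matrix $A_{\sigma_{t+1}}$ of the appropriate size. For each sequence $\sigma_1,\ldots,\sigma_{t_*}$ we include in $\mathcal L_q(n,r)$ the first $r$ rows of the product of all steps. The list has $|\Sigma|^{t_*}=n^{O(1)}$ members, and the family is explicit.

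\smallskip
\emph{Deficits.} Consider one of the $q$ pairs, and denote it by $(x,z)$. Let $y_t$ be the image of $x$ after $t$ steps, and let $Z_t=(z,n,r,\langle\sigma_1,\ldots,\sigma_t\rangle)$. For $0\le i\le n$ we compare
$$f_t(i)=K(y_t[1..i]\,|\,Z_t,i)$$
with the target
$$\tau(i)=\min\{i,r\}-\max\{0,\,r-K(x|z,n,r)\}.$$
The target has slope $1$ to the left of $r$ and equals $\min\{r,K(x|z,n,r)\}$ from $r$ on. Put
$$e_t(i)=\tau(i)-f_t(i)-B(t+1),\qquad D_t(i)=\max\{0,e_t(i)\},$$
where $B$ is a sufficiently large constant depending on $q$. We call $D_t(i)$ the \emph{deficit} at $i$. We have $\tau(0)\le0$. Also $K(x|z,n,r)\le f_t(n)+O(t+1)$, because the steps are invertible and the seeds take $O(t+1)$ bits. Hence $D_t(0)=D_t(n)=0$ for large $B$. We set $D_t(i)=0$ for $i<0$ and for $i>n$.

\begin{lemma}\label{l-step}
Fix $\sigma_1,\ldots,\sigma_t$, let $w=w_t$, and assume that $D_t\le w/2$ at all marks of width $w$. Let $\sigma_{t+1}$ be uniformly random. Then for every $u=8^sw$ and for both choices of the sign
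\begin{equation}\label{outer}
\E\,D_{t+1}(r\pm2u)\le D_t(r\pm8u)+2\eps D_t(r\pm u).
\end{equation}
If $t$ is odd, then also
\begin{equation}\label{center}
\E\,D_{t+1}(r\pm w/4)\le D_t(r-w)+D_t(r+w)+4\eps w .
\end{equation}
\end{lemma}
\textbf{Proof:} Let $i$ be the position on the left-hand side. We may assume that $0<i<n$. Then $i$ lies strictly inside a block of step $t+1$, with endpoints $i^-<i^+$ and length $\ell=i^+-i^-$. We write $f^\pm,e^\pm,D^\pm$ for the values of $f_t,e_t,D_t$ at $i^\pm$.

A block contains at most two positions of this kind. So, given $Z_t$, any one of $i^-,i,i^+$ determines the other two with $O(1)$ additional bits. The seed $\sigma_{t+1}$ also takes $O(1)$ bits. Therefore in each of $f^-$, $f^+$, $f_{t+1}(i)$ the condition can be replaced by $Z=(Z_t,i^-,i,i^+)$ at the cost of $O(1)$. Moreover, $y_{t+1}[1..i^-]$ and $v=y_t[1..i^-]$ are computable from each other given $Z$ and $\sigma_{t+1}$.

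Apply Lemma~\ref{l-sort} to our block of $y_t$, the prefix length $i-i^-$, and the condition $(v,K(v|Z),Z)$. By (\ref{chain}), its parameters are $h=f^+-f^-+O(1)$ and $h_\sigma=f_{t+1}(i)-f^-+O(1)$. So with probability at least $1-\eps$ the seed is \emph{good}, meaning that
\begin{align}
f_{t+1}(i)&\ge\min\{f^-+(i-i^-)-\eps\ell,\ \ f^+-\eps(f^+-f^-)\}-O(1),\label{A}\\
f_{t+1}(i)&\ge\min\{f^-+(i-i^-)-\eps(\ell-f^++f^-),\ \ f^+-\eps\ell\}-O(1).\label{B}
\end{align}
For every seed, invertibility gives
\begin{equation}\label{C}
f_{t+1}(i)\ge\max\{f^-,\ f^+-(i^+-i)\}-O(1).
\end{equation}
The constants in these $O(1)$ terms depend only on $q$. We take $B$ larger than all of them, so that they disappear when we pass from $e_t$ to $e_{t+1}$.

\smallskip
\emph{Case 1: $i=r+2u$.} Here $i^-=r+u$, $i^+=\min\{n,r+8u\}$, $\ell\le7u$, and $D^+=D_t(r+8u)$. The target is constant on the block. For a good seed, (\ref{A}) gives
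$$e_{t+1}(i)\le\max\{e^--u+\eps\ell,\ (1-\eps)e^++\eps e^-\}.$$
The first term is negative, since $e^-\le w/2\le u/2$. Hence $D_{t+1}(i)\le D^++\eps D^-$. For any other seed, (\ref{C}) gives $D_{t+1}(i)\le D^-$. Averaging, we get (\ref{outer}).

\smallskip
\emph{Case 2: $i=r-2u$.} Here $i^+=r-u$, $i^-=\max\{0,r-8u\}$, $\ell\le7u$, and $D^-=D_t(r-8u)$. The target has slope $1$ on the block, so $\ell-f^++f^-=e^+-e^-$. For a good seed, (\ref{B}) gives
$$e_{t+1}(i)\le\max\{(1-\eps)e^-+\eps e^+,\ e^+-u+\eps\ell\}.$$
The second term is negative, so $D_{t+1}(i)\le D^-+\eps D^+$. For any other seed, (\ref{C}) gives $D_{t+1}(i)\le D^+$. Again (\ref{outer}) follows.

\smallskip
\emph{Case 3: $i=r\pm w/4$.} This is the central block, so $\ell\le2w$ and $D^\pm=D_t(r\pm w)$. We have $\tau(i)\le\min\{\tau(i^-)+i-i^-,\ \tau(i^+)\}$ and $f^+-f^-\le\ell+O(1)$. For a good seed, (\ref{A}) gives $e_{t+1}(i)\le\max\{e^-,e^+\}+2\eps w$. For any other seed, (\ref{C}) gives $e_{t+1}(i)\le e^-+2w$. Averaging, we get (\ref{center}). \eproof

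\emph{The choice of seeds.} Let $\varphi_{t,s}$ be the sum of $D_t(r-8^sw_t)+D_t(r+8^sw_t)$ over all $q$ pairs $(x_j,z_j)$, and define the potential
$$\Phi_t=\sum_{s\ge0}16^s\varphi_{t,s}.$$
Only finitely many terms of this sum are nonzero.

\medskip
\noindent\textbf{Inductive claim:} \emph{The seeds can be chosen so that $\Phi_t\le w_t/2$ for all even $t\le t_*$ and $\Phi_t\le w_t/48$ for all odd $t<t_*$.}
\medskip

No mark of width $w_0$ lies strictly between $0$ and $n$, so $\Phi_0=0$. Suppose that the claim holds for $t$. Then Lemma~\ref{l-step} applies to each of the $q$ pairs.

If $t$ is even, the new marks with number $s$ are $r\pm2\cdot8^sw_t$. By (\ref{outer}),
$$\E\,\Phi_{t+1}\le\sum_{s\ge0}16^s(\varphi_{t,s+1}+2\eps\varphi_{t,s})\le\Bigl(\frac1{16}+2\eps\Bigr)\Phi_t\le\frac{\Phi_t}{12}\le\frac{w_{t+1}}{48}.$$
If $t$ is odd, the new marks with number $0$ are $r\pm w_t/4$, and those with number $s+1$ are $r\pm2\cdot8^sw_t$. By (\ref{center}) and (\ref{outer}),
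\begin{align*}
\E\,\Phi_{t+1}&\le2\varphi_{t,0}+8q\eps w_t+\sum_{s\ge0}16^{s+1}(\varphi_{t,s+1}+2\eps\varphi_{t,s})\\
&\le(2+32\eps)\Phi_t+\frac{w_t}{16}\le\frac{3w_t}{48}+\frac{w_t}{16}=\frac{w_{t+1}}2 .
\end{align*}
In both cases we take a seed for which $\Phi_{t+1}$ does not exceed its expectation. The claim is proved.

Let $L$ be the matrix given by these seeds. For $r=0$ the theorem is trivial, so let $r\ge1$. Since $w_{t_*}=1$, the position $r-1$ is a mark of the final width, and $D_{t_*}(r-1)\le1/2$ for each of the $q$ pairs $(x,z)$. The string $y_{t_*}[1..r-1]$ is a prefix of $Lx$. Therefore
\begin{align*}
K(Lx|z)&\ge f_{t_*}(r-1)-O(1)\ge\tau(r-1)-B(t_*+1)-O(1)\\
&\ge\min\{r,K(x|z)\}-O(\log n).
\end{align*}
This completes the proof of Theorem~\ref{th-fp}. \eproof

\section{Conclusion}

With logarithmic advice and a fixed number of sources, linear encoders attain all rates of the fork network that are attainable at all. Our proof chooses each seed after looking at the current deficits, so it finds \emph{one} good matrix in the list. We do not know whether there is a polynomial list in which \emph{most} matrices are good, with the same precision. Such a list would let the senders replace their advice by $O(\log n)$ random bits (common random bits, in the case of the K\"orner--Marton scheme). We also do not know whether polynomially many independent random matrices have the property from Remark~2.

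\end{document}
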